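\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\assm}[1]{\textbf{A#1}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\Fn}{\mathcal{F}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dive}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{notation}{Notation}

\begin{document}

\title{Curvature of the conditional geometric median\\ for log-concave laws in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
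\maketitle

\begin{abstract}
Let $X$ be a real covariate with density $p$, let $Y$ take values in a separable Hilbert space, and let $m(x)$ be the geometric median of $Y$ given $X=x$. When the law of $(X,Y)$ is log-concave, we prove that $\nrm{m''}\le C\sigma\,(-\log p)''$ in the sense of measures, where $\sigma^2$ is the trace of the conditional covariance and $C$ is a universal constant. The regression curve is thus twice differentiable almost everywhere, and its curvature is controlled by the design. The inequality is optimal up to the constant for every $p$, and it is false for the conditional mean. We deduce that an averaged stochastic gradient estimator is asymptotically normal at rate $n^{-2/5}$ at almost every point, without any smoothness or inverse moment assumption. Its bias is bounded in terms of $p$ and $\sigma$ only, and a lower bound of the same order holds for each design density.
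\end{abstract}

\section{Introduction}

When curves or high-dimensional vectors $Y$ are observed together with a real covariate $X$, the effect of the covariate can be described by the conditional geometric median
\begin{equation}\label{eq:def}
m(x)=\mathop{\mathrm{argmin}}_{z\in H}\ \E\big[\nrm{Y-z}-\nrm{Y}\,\big|\,X=x\big],
\end{equation}
where $H$ is the Hilbert space in which $Y$ lies. Kernel estimators of $m$ and of related quantiles were studied by \cite{CG00} and \cite{CdG07} in finite dimension, and by \cite{CC19} for functional data. \cite{CCZ12} introduced a recursive estimator. They proved a central limit theorem for its average, assuming bounded inverse moments and H\"older continuity of the conditional law in Wasserstein distance. The resulting rates are slower than $n^{-1/3}$. A transport condition of the same kind is used by \cite{Sch26} for power Fr\'echet means. In all these works, regularity in $x$ is a hypothesis.

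\medskip

The two examples of \cite{CCZ12} have a feature in common: the covariate is a linear functional of the response. The conditional laws are then the parallel slices of a single measure on $H$. In the first example, a Brownian motion given its integral, regularity is checked by a Gaussian computation and $m$ is linear. In the second one, television audience given total viewing time, the estimated curve is visibly not linear. This suggests a question. \emph{If Gaussianity is weakened to log-concavity, how much can the curve of the medians of the slices bend?} A log-concave law may be asymmetric and have hard constraints, and its slices may be mutually singular, so it is not clear that any second order regularity remains.

We show that the curve can bend only as much as the logarithm of the density $p$ of $X$ does:
\begin{equation}\label{eq:intro}
\nrm{m''}\le C_0\,\sigma\,(-\log p)'' .
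\end{equation}
Here $\sigma(x)^2$ is the total conditional variance. The constant depends neither on the dimension nor on how close the slices are to straight lines. For estimation, \eqref{eq:intro} replaces an unknown smoothness constant of an infinite-dimensional curve by two real functions, and it shows that a bandwidth can be chosen from the design alone.

\medskip

The closest results that we know of belong to convex geometry. The theorem of \cite{Pre73} states that the right-hand side of \eqref{eq:intro} is nonnegative. Where it vanishes, the slices are translates of each other (\cite{Dub77}). Stability results such as those of \cite{EK14} compare the shapes of two slices when it is small, which is first order information on $x\mapsto\mathcal{L}(Y|X=x)$. We do not know of an earlier second order bound for a curve of medians. For our first order estimates we use the local proof of Pr\'ekopa's theorem due to \cite{BBN03}, in the form presented by \cite{CK12}. The use of small ball probabilities to locate a geometric median comes from \cite{MS23}. The second order bound rests on a simple observation: a half-space and its complement are both convex, so that Pr\'ekopa's theorem controls the mass of a half-space from both sides.

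\medskip

Section 2 contains the inequality, its converse and the results on estimation. Section 3 gives examples, including the counterexample for the conditional mean. All proofs are in Section 4.

\section{Notations, hypotheses and main results}

Let $H$ be a separable Hilbert space. We write $u(y)=y/\nrm{y}$, with $u(0)=0$. A Borel probability measure on a Hilbert space is called log-concave if all its finite-dimensional continuous linear images are log-concave. Laws carried by an affine subspace are allowed.

\begin{itemize}
\item[\textbf{A1.}] The law of $(X,Y)$ on $\R\times H$ is log-concave, and $X$ is not constant.
\end{itemize}

This holds in particular if $Y$ is log-concave and $X$ is a nonconstant continuous linear functional of $Y$. Under \assm{1}, $X$ has a bounded density $p=e^{-\varphi}$ on an open interval $I$, with $\varphi$ convex. We denote the right derivative of $\varphi$ by $\varphi'$, and $\varphi''$ is a nonnegative measure on $I$. We check in Lemma~\ref{lem:approx} that the conditional laws have a weakly continuous version $(\mu_x)_{x\in I}$ and that each $\mu_x$ has a unique geometric median $m(x)$. The function $\sigma$ defined by
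\[
\sigma(x)^2=\E\big[\nrm{Y-\E[Y|X=x]}^2\,\big|\,X=x\big]
\]
is finite and continuous on $I$. Our main result is the following.

\begin{thm}\label{thm:main}
There is a universal constant $C_0$ such that, under \assm{1}, $m$ is locally Lipschitz on $I$, has a right derivative $m'$ everywhere, and
\begin{equation}\label{eq:main}
\nrm{m'(x_2)-m'(x_1)}\le C_0\int_{(x_1,x_2]}\sigma(x)\,\varphi''(dx)\qquad\text{for all }x_1<x_2\text{ in }I .
\end{equation}
In particular, if $[x-h,x+h]\subset I$,
\[
\nrm{m(x+h)-2m(x)+m(x-h)}\le C_0\Big(\max_{[x-h,x+h]}\sigma\Big)\log\frac{p(x)^2}{p(x-h)\,p(x+h)} .
\]
\end{thm}

We abbreviate \eqref{eq:main} as $\nrm{m''}\le C_0\sigma\varphi''$. For plane curves, this is the only restriction, up to the constant.

\begin{prop}\label{prop:converse}
Let $p=e^{-\varphi}$ be a log-concave density and $s>0$. If $a:I\to\R^2$ is locally Lipschitz and $\nrm{a''}\le s\varphi''/\sqrt6$, there is a law satisfying \assm{1} with design density $p$, $\sigma\equiv s$ and $m=a$.
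\end{prop}

Call $x\in I$ \emph{regular} if $m'$ and $\varphi'$ are differentiable at $x$. A function of bounded variation with values in a Hilbert space is differentiable almost everywhere. Hence, by Theorem~\ref{thm:main}, almost every $x\in I$ is regular, and at such points $\nrm{m''(x)}\le C_0\sigma(x)\varphi''(x)$.

\medskip

We turn to the estimation of $m(x)$ from independent copies $(X_n,Y_n)$ of $(X,Y)$. Assumption \assm{1} is invariant under $Y\mapsto Y+Xd$ for $d\in H$, so it gives no bound on the slope of $m$. We therefore add a slope to the algorithm of \cite{CCZ12}, as in local linear regression (\cite{Fan92}). Starting from fixed $Z_1,B_1\in H$, and with $t_{n+1}=(X_{n+1}-x)/h_n$, let
\begin{equation}\label{eq:algo}
\begin{pmatrix}Z_{n+1}\\ B_{n+1}\end{pmatrix}
=\begin{pmatrix}Z_{n}\\ B_{n}\end{pmatrix}
+\frac{\gamma_n}{h_n}K(t_{n+1})\begin{pmatrix}1\\ t_{n+1}/h_n\end{pmatrix}
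u\big(Y_{n+1}-Z_n-(X_{n+1}-x)B_n\big),
\end{equation}
and $\overline Z_n=n^{-1}\sum_{k\le n}Z_k$. We assume:

\begin{itemize}
\item[\textbf{A2.}] The law $\mu_x$ is not carried by a straight line.
\item[\textbf{A3.}] The kernel $K$ is an even Lipschitz probability density supported by $[-1,1]$. Moreover $h_n=c_hn^{-1/5}$ and $\gamma_n=c_\gamma n^{-\gamma}$, with $c_h,c_\gamma>0$ and $3/5<\gamma<1$.
\end{itemize}

Set $k_2=\int t^2K(t)\,dt$ and, with $U=u(Y-m(x))$,
\[
S(x)=\E[U\otimes U\,|\,X=x],\qquad
\Gamma(x)=\E\Big[\frac{\mathbf{I}_H-U\otimes U}{\nrm{Y-m(x)}}\,\Big|\,X=x\Big].
\]

\begin{thm}\label{thm:clt}
Let $x$ be regular and assume \assm{1}--\assm{3}. Then $Z_n\to m(x)$ almost surely, and $n^{2/5}(\overline Z_n-m(x))$ converges in law to $\mathcal N(\mathsf b,\mathsf V)$, where
\[
\mathsf b=\frac56\,k_2c_h^2\,m''(x),\qquad
\mathsf V=\frac{5\int K^2}{6c_hp(x)}\,\Gamma(x)^{-1}S(x)\Gamma(x)^{-1}.
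\]
For a constant $C_K$ depending only on the kernel,
\begin{equation}\label{eq:amse}
\nrm{\mathsf b}^2+\trace\mathsf V\le C_K\,\sigma(x)^2\Big(c_h^4\,\varphi''(x)^2+\frac1{c_hp(x)}\Big).
\end{equation}
\end{thm}

If $\varphi''(x)>0$, the choice $c_h=(p(x)\varphi''(x)^2)^{-1/5}$, which involves the design only, gives an asymptotic error of order $\sigma(x)\,r_n(x)$, where
\[
r_n(x)=\varphi''(x)^{1/5}\,(np(x))^{-2/5}.
\]
None of these factors can be improved, even when $p$ and $\sigma$ are known.

\begin{prop}\label{prop:lower}
Let $\dim H\ge2$ and $s>0$. Let $p=e^{-\varphi}$ be a log-concave density, and $x$ a point where $\varphi'$ has a derivative $\varphi''(x)>0$. For all large $n$ and every estimator $\widehat m_n$, there is a law satisfying \assm{1} and \assm{2}, with design density $p$ and $\sigma\equiv s$, under which
\[
\PP\big(\nrm{\widehat m_n-m(x)}\ge s\,r_n(x)/60\big)\ge1/3 .
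\]
\end{prop}

\begin{rem}
Theorem~\ref{thm:clt} is a limit theorem for each fixed law. The bound \eqref{eq:amse} on its limit is uniform, but we do not claim that the convergence is. Note also that \assm{1} is a shape constraint which forces exponential tails, so that it complements the hypotheses of \cite{CCZ12} and is not implied by them.
\end{rem}

\section{Examples}

\subsection{Constrained Brownian motion}

Let $Y$ be a Brownian motion on $[0,1]$ conditioned to stay in $[-1,2]$, let $H=L^2[0,1]$ and $X=\int_0^1Y(t)\,dt$. The slices are no longer symmetric, and the Gaussian computation of the median is not available. Conditioning on a convex set preserves log-concavity, so \assm{1} holds. So does \assm{2}, since no nonzero linear functional of $Y$ is constant. The median trajectory is therefore twice differentiable in $x$ almost everywhere, and \eqref{eq:algo} estimates it at rate $n^{-2/5}$.

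\subsection{Convex bodies}

If $(X,Y)$ is uniform on a convex body, Theorem~\ref{thm:main} bounds the curvature of the curve of Fermat--Weber centers of parallel sections by the concavity of the logarithm of their volumes. For the plane body $\{0\le y\le p(x)\}$ with $p$ concave, we have $m=p/2$ and $\sigma=p/\sqrt{12}$. If $p$ is smooth and $p'(x)=0$, this gives $|m''(x)|=\sqrt3\,\sigma(x)\varphi''(x)$, so that $C_0\ge\sqrt3$. A triangle shows that $m$ can have corners.

\subsection{The conditional mean}

Let $(X,Y)$ have density proportional to $e^{-y}$ on $\{0\le y\le L-|x|\}$. With $w=L-|x|$, we have $p(x)\propto1-e^{-w}$, $\E[Y|X=x]=1-w/(e^w-1)$ and $\sigma\le1$. As $L\to\infty$, the jump of $\varphi'$ at $0$ is equivalent to $2e^{-L}$, while the derivative of the conditional mean has a jump of size equivalent to $2Le^{-L}$. Thus no universal constant makes \eqref{eq:main} true for the mean, even for real responses.

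Now append $N$ independent standard Gaussian coordinates to $Y$. The largest eigenvalue of the conditional covariance is $1$. The first coordinate $z$ of the geometric median solves $\E[(Y-z)((Y-z)^2+\chi_N^2)^{-1/2}|X=x]=0$, so it tends to the conditional mean as $N\to\infty$. Hence the trace $\sigma^2$ cannot be replaced by the largest eigenvalue in \eqref{eq:main}.

\section{Proofs}

\begin{notation}
In Sections \ref{sec:first}--\ref{sec:approx}, $c$ and $C$ are positive universal constants which may change from line to line, and $A\asymp B$ means $cA\le B\le CA$. A subscript shows a dependence on a parameter. The $L^q$ norm of a real random variable is $\nrm{\cdot}_q$.

A law on a Euclidean space is called \emph{smooth} if it is the convolution of a compactly supported log-concave law with a nondegenerate Gaussian law. This class is stable under surjective affine maps. A smooth law has a density $e^{-V}$, where $V$ is convex with bounded Hessian, and all derivatives of this density have Gaussian decay. This justifies the differentiations under the integral sign below.

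For a random vector in $\R^N$ with covariance $\Sigma$, we denote by $\lambda_1^2\ge\lambda_2^2\ge\cdots$ the eigenvalues of $\Sigma$, and we set
\[
\sigma^2=\trace\Sigma,\qquad \tau^2=\sigma^2-\lambda_1^2,\qquad\sigma_\theta^2=\scal{\theta,\Sigma\theta}.
\]
\end{notation}

\subsection{First properties}\label{sec:first}

Besides Pr\'ekopa's theorem, which says that marginals of log-concave functions are log-concave, we use two classical facts (see \cite{Bor74} and \cite{BGVV14}).
\begin{itemize}
\item[(F1)] A seminorm of a log-concave vector has finite $L^q$ norms, and for $1/2\le q\le6$ they are equivalent up to universal constants.
\item[(F2)] An isotropic (centered, with identity covariance) log-concave density on $\R^k$, $k\le3$, is bounded by $Ce^{-c\nrm w}$, and by $1$ if $k=1$. It satisfies the Poincar\'e inequality with a universal constant.
\end{itemize}

\begin{lem}\label{lem:bulk}
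\emph{(i)} Let $f$ be an isotropic log-concave density on $\R^k$, $k\le2$. If every half-space containing $z$ has mass at least $\delta$, then $\nrm z\le C_\delta$, and $f\ge c_\delta$ on the ball of center $z$ and radius $\delta/2$.

\emph{(ii)} Let $(T,\xi)$ be log-concave in $\R^2$, let $T$ have density $f_T$, and write $\xi=\alpha+\beta T+\zeta$ with $\zeta$ centered and uncorrelated with $T$. If $f_T(t)\sqrt{\Var T}\ge\delta$, then
\[
\E[\xi^2|T=t]\asymp_\delta(\alpha+\beta t)^2+\E\zeta^2\le C_\delta\,\E\xi^2 .
\]
\end{lem}

\begin{proof}
(i) One-dimensional marginal densities are at most $1$, so every half-space containing a point $z'$ of the ball has mass at least $\delta/2$. By log-concavity, $f\le f(z')$ in the interior of one of them. Hence $\delta/2\le\sqrt{f(z')}\int\sqrt f\le C\sqrt{f(z')}$. The bound on $\nrm z$ follows from $f(z)\ge c_\delta$ and (F2).

(ii) If $\zeta\ne0$, (F2) shows that the conditional density of $\zeta/\nrm\zeta_2$ is at most $C_\delta e^{-c|y|}$. Its second moment is thus at most $C_\delta$, and its variance is at least $c_\delta$. This gives the equivalence, which is trivial if $\zeta=0$. The last inequality holds because $|t-\E T|\le C_\delta\sqrt{\Var T}$, again by (F2).
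\end{proof}

\begin{lem}\label{lem:small}
Let $Y$ be log-concave in $\R^N$, $\rho=\nrm Y$, and let $\xi$ be an affine function of $Y$. For $r>0$,
\[
\PP(\rho\le r)\le \frac{Cr}{\nrm\rho_2}\qquad\text{and, if }\tau>0,\qquad
\E\big[|\xi|\ind{\rho\le r}\big]\le C\nrm\xi_2\min\Big(\frac r\sigma,\frac{r^2}{\sigma\tau}\Big).
\]
\end{lem}

\begin{proof}
A real log-concave variable $\eta$ satisfies $\PP(|\eta|\le r)\le Cr/\nrm\eta_2$. Indeed, at a point $y$ with $|y|\le\nrm\eta_2/4$, either $\sqrt{\Var\eta}$ or $|y-\E\eta|$ is at least $\nrm\eta_2/2$, so that (F2) bounds the density by $C/\nrm\eta_2$.

Let $\epsilon_i$ be independent random signs and $\eta=\sum\epsilon_iY_i$, with coordinates taken in an eigenbasis of $\E[Y\otimes Y]$. Given the signs, $\nrm\eta_2=\nrm\rho_2$. Given $Y$, we have $|\eta|\le2\rho$ with probability at least $3/4$. The first bound follows.

For the second one, use an eigenbasis of $\Sigma$, and let $\eta_1$ and $\eta_2$ be the sums of the $\epsilon_iY_i$ over odd and even indices. Given $Y$, we have $\eta_1^2+\eta_2^2\le4\rho^2$ with probability at least $3/4$. Given the signs, $\eta_1$ and $\eta_2$ are uncorrelated, with variances at least $\sigma^2/2$ and $\tau^2/2$. Once standardized, they are the first two coordinates of an isotropic log-concave vector $w$, of dimension at most $3$, such that $|\xi|\le\nrm\xi_2(1+\nrm w)$. It remains to integrate this bound over $\{|\eta_1|\le2r,\ |\eta_2|\le2r\}$ using (F2).
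\end{proof}

\subsection{Position of the median}

We need to know that the median is in the bulk of every one-dimensional marginal. For the mean this is the inequality of \cite{Gru60}. We make no attempt to obtain a good constant.

\begin{lem}\label{lem:depth}
Let $Y$ have a positive continuous log-concave density on $\R^N$, $N\ge3$, and geometric median $0$. For $\theta\ne0$, let $\xi=\scal{\theta,Y}$ and let $f_\theta$ be the value at $0$ of the density of $\xi$. Then
\[
\PP(\xi>0)\ge c,\qquad\nrm\xi_2\asymp\sigma_\theta,\qquad f_\theta\asymp1/\sigma_\theta .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:bulk}(i), it is enough to bound $\delta=\PP(\xi>0)$ from below. Let $\rho=\nrm Y$. Minimality of the median gives $\nrm{\E Y}\le\E\rho\le\sigma$, so $\nrm\rho_2^2\le2\sigma^2$. Since $\E[Y/\rho]=0$, the Cauchy--Schwarz inequality and (F1) give
\begin{equation}\label{eq:balance}
2\,\E[\xi_+/\rho]=\E[|\xi|/\rho]\ge\frac{(\E|\xi|^{1/2})^2}{\E\rho}\ge c\,\frac{\nrm\xi_2}{\nrm\rho_2}.
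\end{equation}

Suppose first that $\tau\ge\sigma/2$. Lemma~\ref{lem:small} gives $\PP(\rho\le r)\le Cr^2/\sigma^2$, so $\nrm{1/\rho}_{3/2}\le C/\sigma$. By H\"older's inequality, $\E[\xi_+/\rho]\le C\delta^{1/6}\nrm\xi_6/\sigma$, and \eqref{eq:balance} yields $\delta\ge c$.

\medskip

Suppose now that $\tau<\sigma/2$. Let $T$ be the first coordinate of $Y$ in an eigenbasis of $\E[Y\otimes Y]$, associated with the largest eigenvalue, and rescale so that $\E T^2=1$. Then $\E\rho^2=1+\varepsilon^2$ with $0<\varepsilon^2\le2$. Since $|T|\le\rho$, \eqref{eq:balance} applied to $\pm T$ gives $\PP(\pm T>0)\ge c$. By Lemma~\ref{lem:bulk}(i), $\Var T\asymp1$ and $f_T\asymp1$ on $[-3r_0,3r_0]$, for a universal $r_0\le1/2$. By concavity, $\log f_T$ is $C$-Lipschitz on $[-2r_0,2r_0]$. We may assume that $\sqrt\delta\le r_0$. We make two observations about the slices $T=t$, for $|t|\le r_0$.

First, $g(t)=\PP(\xi>0|T=t)$ is at most $C\sqrt\delta$. Indeed $\int gf_T=\delta$, so each of the intervals $[t-\sqrt\delta,t]$ and $[t,t+\sqrt\delta]$ contains a point where $g\le C\sqrt\delta$. The function $(1-g)f_T$ is log-concave, so its value at $t$ is at least the smaller of its values at these two points, which is at least $(1-C\sqrt\delta)f_T(t)$.

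Second, $\E[\rho^2|T=t]\asymp w(t)^2$, where $w(t)=|t|+\varepsilon$. Indeed, write any other coordinate as $Y_i=\alpha_i+\beta_iT+\zeta_i$. The relation $\E[TY_i]=0$ gives $\beta_i=-\alpha_i\E T$, so $|\beta_i|\le|\alpha_i|$ and $\E Y_i^2=\alpha_i^2\Var T+\E\zeta_i^2$. Lemma~\ref{lem:bulk}(ii) then gives $\E[Y_i^2|T=t]\asymp\E Y_i^2$.

On the slice we have $\rho\ge|t|$, so the first bound of Lemma~\ref{lem:small} yields $\E[\rho^{-2}|T=t]\le C/(|t|w(t))$. Put $s(t)^2=\E[\xi^2|T=t]$. H\"older's inequality with exponents $4,4,2$, and the two inequalities in \eqref{eq:balance} applied on the slice, give
\[
\E\Big[\frac{\xi_+}\rho\,\Big|\,T=t\Big]\le\frac{C\delta^{1/8}s(t)}{\sqrt{|t|w(t)}},\qquad
\E\Big[\frac{|\xi|}\rho\,\Big|\,T=t\Big]\ge\frac{c\,s(t)}{w(t)} .
\]
Write $\xi=\alpha+\beta T+\zeta$, $A=|\alpha|+\nrm\zeta_2$ and $B=|\beta|$. By Lemma~\ref{lem:bulk}(ii), $s(t)+s(-t)\asymp A+B|t|$. Splitting the integrals at $\min(\varepsilon,r_0)$ shows that
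\[
\int_0^{r_0}\frac{A+Bt}{\sqrt{t\,w(t)}}\,dt\asymp\int_0^{r_0}\frac{A+Bt}{w(t)}\,dt=:J .
\]
Moreover $\nrm\xi_2\le A+B\le CJ$, so the event $\{|T|>r_0\}$ contributes at most $C\sqrt\delta J$ to $\E[\xi_+/\rho]$. The equality in \eqref{eq:balance} now gives $cJ\le C\delta^{1/8}J$, that is, $\delta\ge c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for smooth laws}\label{sec:smooth}

Let $(X,Y)$ be smooth in $\R\times\R^N$, $N\ge3$. The median is the zero of the $C^\infty$ function $\Phi(x,z)=\E[u(z-Y)|X=x]$, whose derivative in $z$ is positive definite. Hence $m$ is $C^\infty$. We prove that $\nrm{m''}\le C\sigma\varphi''$ at a given point, which we take to be $x=0$. After subtracting an affine function of $X$ from $Y$, we may assume that
\[
m(0)=0,\qquad\frac d{dx}\E[Y|X=x]\Big|_{x=0}=0 .
\]
Expectations in $Y$, as well as $\Sigma$, $\sigma$, $\tau$, $f_\theta$ and $\Gamma$, now refer to $\mu_0$. Set $\kappa^2=\varphi''(0)$, $b=m'(0)$ and $\rho=\nrm Y$. For $\theta\neq0$ and a velocity $d\in\R^N$, let
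\[
F_{\theta,d}(x)=\PP\big(\scal{\theta,Y-xd}\le0\,\big|\,X=x\big),\qquad
\psi_d(\theta)=F_{\theta,d}'(0)=\psi_0(\theta)+f_\theta\scal{\theta,d}.
\]

\paragraph{Step 1 --- Reduction to half-spaces.}
Let $G$ be a standard Gaussian vector in $\R^N$. Then $u(y)=\sqrt{\pi/2}\,\E[G\sgn\scal{G,y}]$, so that
\[
\Phi(x,z)=\sqrt{2\pi}\,\E\big[G\,\mu_x\{y:\scal{G,y-z}\le0\}\big].
\]
The derivatives in $(x,z)$ of these half-space masses are locally bounded, uniformly in $G$. Differentiating in $z$ gives $\Gamma=\sqrt{2\pi}\,\E[f_G\,G\otimes G]$. For a unit vector $v$, Lemma~\ref{lem:depth} yields
\begin{equation}\label{eq:gamma}
\scal{v,\Gamma v}\ge c\,\E\frac{\scal{G,v}^2}{\sigma_G}\ge c\,\frac{(\E|\scal{G,v}|)^2}{\E\sigma_G}\ge\frac c\sigma .
\end{equation}
Next we differentiate $\Phi(x,xd)$ once and $\Phi(x,xb)$ twice. Since $\Phi(x,m(x))=0$, we obtain
\begin{equation}\label{eq:ift}
\Gamma(b-d)=-\sqrt{2\pi}\,\E[G\,\psi_d(G)],\qquad
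\Gamma m''(0)=-\sqrt{2\pi}\,\E[G\,F_{G,b}''(0)].
\end{equation}

\paragraph{Step 2 --- Pr\'ekopa's theorem on both sides of a hyperplane.}
Let $F=F_{\theta,b}$. Both $pF$ and $p(1-F)$ are marginals of the joint density restricted to a half-space of $\R\times\R^N$, so both are log-concave. This means that
\[
-(1-F)\varphi''-\frac{F'^2}{1-F}\le F''\le F\varphi''+\frac{F'^2}F .
\]
By Lemma~\ref{lem:depth}, $|F''(0)|\le\kappa^2+C\psi_b(\theta)^2$. In view of \eqref{eq:gamma} and \eqref{eq:ift}, it remains to prove that, for every unit vector $v$,
\begin{equation}\label{eq:goal}
\E\big[|\scal{G,v}|\,\psi_b(G)^2\big]\le C\kappa^2 .
\end{equation}

\paragraph{Step 3 --- The first variation of a sector.}
We claim that, for all $d$ and all nonzero $\theta,\theta'$,
\begin{equation}\label{eq:sector}
|\psi_d(\theta)-\psi_d(\theta')|\le C\kappa_d\Big(\frac{\sigma_{\theta-\theta'}}{\sigma_\theta}\Big)^{1/2},
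\qquad\text{where }\kappa_d=\kappa+\nrm{\Sigma^{-1/2}d}.
\end{equation}
Taking $\theta'=-\theta$, this contains the bound $|\psi_d|\le C\kappa_d$.

Choose a $2\times N$ matrix $A$ with $A\Sigma A^\top=\mathbf I_2$, such that $\theta=A^\top a$ and $\theta'=A^\top a'$ for some $a,a'\in\R^2$. Let $W=A(Y-Xd)$, let $e^{-V(x,w)}$ be the density of $(X,W)$, and let $f$ be the density of $W$ given $X=0$. Below, everything is evaluated at $x=0$, and $\nabla$ acts on $w$. The derivative in $x$ of the conditional density is $-Qf$, where $Q=\partial_xV-\varphi'$. Direct differentiation gives
\[
\E Q=0,\qquad\E[QW]=Ad,\qquad\kappa^2=\E\,\partial_x^2V-\E Q^2 .
\]
The half-planes $\{\scal{a,w}\le0\}$ and $\{\scal{a',w}\le0\}$ differ by two sectors with apex $0$ and angle $\omega\le\pi\nrm{a-a'}/\nrm a=\pi\sigma_{\theta-\theta'}/\sigma_\theta$. It is thus enough to show that $\int_\Lambda|Q|f\le C\kappa_d\sqrt\omega$ for such a sector $\Lambda$.

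Let $Lg=\Delta g-\scal{\nabla V,\nabla g}$. For $g\in C_c^\infty(\R^2)$, integration by parts gives
\[
\E[Q\,Lg]=-\E\scal{\nabla\partial_xV,\nabla g},\qquad
\E(Lg)^2=\E\nrm{\nabla^2g}_{\mathrm{HS}}^2+\E\scal{\nabla^2V\,\nabla g,\nabla g}.
\]
If $D^2V$ is the full Hessian in $(x,w)$, we deduce that
\[
\kappa^2+\E(Q-Lg)^2=\E\nrm{\nabla^2g}_{\mathrm{HS}}^2+\E\,D^2V\big((1,\nabla g),(1,\nabla g)\big)\ge\E\nrm{\nabla^2g}_{\mathrm{HS}}^2 .
\]
The functions $Lg$, $g\in C_c^\infty$, are dense among the centered functions of $L^2(f)$ (\cite{CFM04}). Choose $g_j$ with $Lg_j\to Q$. Then $\E\nabla g_j=-\E[W\,Lg_j]\to-Ad$, and $\nrm{Ad}\le\nrm{\Sigma^{-1/2}d}$. By the Poincar\'e inequality,
\begin{equation}\label{eq:h1}
\limsup_j\ \E\big[\nrm{\nabla g_j}^2+\nrm{\nabla^2g_j}_{\mathrm{HS}}^2\big]\le C\kappa_d^2 .
\end{equation}

By Lemmas~\ref{lem:depth} and~\ref{lem:bulk}(i), $f(w)\le Ce^{-c\nrm w}$, and $f\ge c$ on a disc of radius $c_1$ centered at $0$, where $c_1$ is universal. For $z$ in this disc, convexity gives $\scal{\nabla V(w),z-w}\le V(z)-V(w)\le C$. Therefore
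\[
c_1\nrm{\nabla V(w)}\le\scal{w,\nabla V(w)}+C .
\]
The vector field $w$ is tangent to the edges of $\Lambda$, so there is no boundary term in
\[
\int_\Lambda\scal{w,\nabla V}\nrm{\nabla g_j}f=\int_\Lambda\dive\big(w\nrm{\nabla g_j}\big)f
\le\int_\Lambda\big(2\nrm{\nabla g_j}+\nrm w\,\nrm{\nabla^2g_j}_{\mathrm{HS}}\big)f .
\]
It follows that $\int_\Lambda|Lg_j|f\le C\int_\Lambda(1+\nrm w)(\nrm{\nabla g_j}+\nrm{\nabla^2g_j}_{\mathrm{HS}})f$. Since $\int_\Lambda(1+\nrm w)^2f\le C\omega$, the Cauchy--Schwarz inequality and \eqref{eq:h1} prove \eqref{eq:sector}.

\paragraph{Step 4 --- The velocity of the median.}
With $d=0$, \eqref{eq:gamma}, \eqref{eq:ift} and \eqref{eq:sector} give $\nrm b\le C\kappa\sigma$. This is not enough when $\mu_0$ is close to a line or a plane. We need to know that the median moves slowly in the thin directions.

Let $(e_i)$ be an eigenbasis of $\Sigma$. From now on, take $d=\scal{b,e_1}e_1$ if $\tau<\sigma/2$, and $d=0$ otherwise. In both cases $\kappa_d\le C\kappa$. Put $\tilde b=b-d$. We show that, for every unit vector $\theta$,
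\begin{equation}\label{eq:aniso}
\scal{\theta,\tilde b}^2\le C\kappa^2\sigma\sigma_\theta .
\end{equation}

The variable $g=\scal{G,\theta}$ is centered and independent of $G-g\theta$. By \eqref{eq:ift} and \eqref{eq:sector},
\[
|\scal{\theta,\Gamma\tilde b}|=\sqrt{2\pi}\,\big|\E\big[g\big(\psi_d(G)-\psi_d(G-g\theta)\big)\big]\big|
\le C\kappa\,\sigma_\theta^{1/2}\,\E\big[|g|^{3/2}\sigma_G^{-1/2}\big].
\]
As $\sigma_G^2/\sigma^2$ is a convex combination of squared standard Gaussian variables, Jensen's inequality gives $\E\sigma_G^{-3/4}\le C\sigma^{-3/4}$. By H\"older's inequality,
\begin{equation}\label{eq:force}
|\scal{\theta,\Gamma\tilde b}|\le C\kappa\,(\sigma_\theta/\sigma)^{1/2}.
\end{equation}
In both cases, the vector $\theta=u(\tilde b)$ satisfies $\sigma_\theta\le2\tau$. Hence \eqref{eq:gamma} and \eqref{eq:force} give $\nrm{\tilde b}\le C\kappa\sqrt{\sigma\tau}$.

Now let $\theta$ be any unit vector and $\xi=\scal{\theta,Y}$. The definition of $\Gamma$ and the bound $\E[1/\rho]\ge1/\E\rho\ge1/\sigma$ give
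\begin{equation}\label{eq:boot}
\sigma^{-1}|\scal{\theta,\tilde b}|\le|\scal{\theta,\Gamma\tilde b}|+\nrm{\tilde b}\,\E\big[|\xi|\rho^{-2}\big].
\end{equation}
We have $\nrm\xi_2\le C\sigma_\theta$ and $|\xi|\le\rho$. Applying Lemma~\ref{lem:small} to $\xi$ and to the constant $1$, and using $\min(\sigma_\theta,r)\le\sqrt{\sigma_\theta r}$, we get
\[
\E\big[|\xi|\rho^{-2}\big]=2\int_0^\infty\E\big[|\xi|\ind{\rho\le r}\big]\frac{dr}{r^3}
\le C\int_0^\infty\sqrt{\sigma_\theta r}\,\min\Big(\frac r\sigma,\frac{r^2}{\sigma\tau}\Big)\frac{dr}{r^3}
\le\frac C\sigma\sqrt{\frac{\sigma_\theta}\tau}.
\]
Both terms on the right of \eqref{eq:boot} are thus at most $C\kappa(\sigma_\theta/\sigma)^{1/2}$, which is \eqref{eq:aniso}.

\paragraph{Step 5 --- The Gaussian average.}
We have $|\psi_b(G)|\le|\psi_d(G)|+f_G|\scal{G,\tilde b}|\le C\kappa+|\scal{G,\tilde b}|/\sigma_G$. Write $\sigma_G^{-2}=\frac12\int_0^\infty e^{-t\sigma_G^2/2}dt$. The weight $e^{-t\sigma_G^2/2}$ has expectation $D(t)=\prod_i(1+t\lambda_i^2)^{-1/2}$. Once normalized, it makes the coordinates of $G$ independent centered Gaussian variables with variances $(1+t\lambda_i^2)^{-1}$. By the Cauchy--Schwarz inequality under this law,
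\[
\E\Big[|\scal{G,v}|\frac{\scal{G,\tilde b}^2}{\sigma_G^2}\Big]\le C\sum_iw_i\tilde b_i^2,\qquad
w_i=\int_0^\infty\frac{D(t)}{1+t\lambda_i^2}\,dt .
\]
Since $D(t)\le(t\sigma^2)^{-1/2}$, we have $w_i\le\pi/(\sigma\lambda_i)$. Since $\sigma^2-\lambda_2^2-\lambda_3^2\ge\sigma^2/3$, we also have $D(t)\le(1+t\lambda_3^2)^{-1}(t\sigma^2/3)^{-1/2}$, so that $w_i\le C/(\sigma\lambda_3)$ for all $i$. On the other hand, \eqref{eq:aniso} gives
\[
\tilde b_1^2\le C\kappa^2\sigma\lambda_1,\qquad\tilde b_2^2\le C\kappa^2\sigma\lambda_2,\qquad\sum_{i\ge3}\tilde b_i^2\le C\kappa^2\sigma\lambda_3 .
\]
Hence $\sum_iw_i\tilde b_i^2\le C\kappa^2$. This proves \eqref{eq:goal}, and the theorem for smooth laws.

\subsection{Conditional laws and end of the proof of Theorem \ref{thm:main}}\label{sec:approx}

Enlarging $H$ does not change the medians, so we may assume that it has infinite dimension. Let $P_j$ be the projection on the first $j$ vectors of an orthonormal basis. For large $j$, define $(X^j,Y^j)$ by conditioning $(X,P_jY)$ to have norm at most $j$, and adding an independent $\mathcal N(0,j^{-2}\mathbf I_{j+1})$ vector. These laws are smooth, and they converge to the law of $(X,Y)$ in the quadratic Wasserstein distance. We index the corresponding objects by $j$.

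\begin{lem}\label{lem:approx}
Under \assm{1}, there is a version $(\mu_x)_{x\in I}$ of the conditional laws such that each $\mu_x$ is log-concave and has a unique geometric median, and $\mu^j_{x_j}\to\mu_x$ weakly whenever $x_j\to x\in I$. The maps $x\mapsto\mu_x$, $\sigma$ and $m$ are continuous, and $(\varphi_j,\sigma_j,m_j)\to(\varphi,\sigma,m)$ locally uniformly on $I$.
\end{lem}

\begin{proof}
Let $g=1$, or $g(y)=e^{-\nrm{y-z}^2}$ with $z\in H$. These functions determine finite measures on $H$, by uniqueness of Laplace transforms. The log-concave functions $x\mapsto p_j(x)\int g\,d\mu_x^j$ are the densities of measures converging weakly to $\E[g(Y);X\in dx]$, which has a positive density on $I$. Log-concave densities that converge weakly to a density converge almost everywhere (\cite{CS10}, Proposition 2). By concavity of their logarithms, the convergence is locally uniform on $I$. In particular $\varphi_j\to\varphi$.

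By Lemma~\ref{lem:bulk}(ii), for $x$ in a compact set $J\subset I$, large $j$ and all $k\ge0$,
\[
\int\nrm{y-P_ky}^2\,\mu_x^j(dy)\le C_J\,\E\nrm{Y^j-P_kY^j}^2 .
\]
The right-hand side is bounded, and tends to $0$ as $k\to\infty$ uniformly in $j$. So $(\mu^j_{x_j})$ is tight, and by the first paragraph it has a single limit point $\mu_x$, which depends only on $x$. It is log-concave. Also $p(x)\int g\,d\mu_x$ is a density of $\E[g(Y);X\in dx]$ for each $g$, so $(\mu_x)$ is a version of the conditional laws. By (F1), $\sigma_j(x_j)\to\sigma(x)$.

If $\mu_x$ is not carried by a line, its median is unique by \cite{Kem87}. Otherwise its medians lie on that line, where a log-concave law has only one median. Lemma~\ref{lem:depth}, applied to each coordinate, gives $\nrm{m_j(x_j)-P_km_j(x_j)}^2\le C\int\nrm{y-P_ky}^2\mu_{x_j}^j(dy)$. Hence $(m_j(x_j))$ is relatively compact. Its limit points are minimizers in \eqref{eq:def}, so it converges to $m(x)$. Finally, convergence along every sequence $x_j\to x$ implies continuity of the limits and locally uniform convergence.
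\end{proof}

For a unit vector $v$ and a nonnegative $\chi\in C_c^\infty(I)$, Section~\ref{sec:smooth} gives
\[
\Big|\int\scal{v,m_j}\chi''\Big|\le C_0\int\chi\,\sigma_j\varphi_j'' .
\]
The nonnegative measures $\varphi_j''$ converge vaguely to $\varphi''$ on $I$, so this inequality passes to the limit. Let $\Psi$ be a convex function with $\Psi''=C_0\sigma\varphi''$. We have shown that $\Psi+\scal{v,m}$ is convex for every unit $v$. In the language of \cite{VZ89}, $m$ is delta-convex with control function $\Psi$.

Consequently, when the endpoints of an interval move to the right, the change in the difference quotient of $m$ is bounded in norm by the increase in that of $\Psi$. So $m$ is locally Lipschitz, its right difference quotients satisfy Cauchy's criterion, and \eqref{eq:main} holds. The bound on second differences follows by integration. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

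Given Theorem~\ref{thm:main}, we follow the averaging method of \cite{PJ92}, as adapted to kernel weights by \cite{MPS09} and \cite{CCZ12}. Unless stated otherwise, constants may now depend on the law, on $x$ and on the parameters. The index $n$ is large, and $\Fn$ is generated by the first $n$ observations. Since $\gamma>3/5$, we can fix $q\in(1,2)$ with $q(\gamma-1/5)>4/5$.

\paragraph{Step 1 --- Linearization.}
By \assm{2}, some two-dimensional projection of $\mu_x$ has a nondegenerate covariance. By Lemma~\ref{lem:approx}, (F1) and (F2), every ball of radius $r$ then has mass at most $Cr^2$ under $\mu_{x'}$ for $x'$ near $x$, and under $\mu_x^j$ for large $j$. Under these laws, $\E\nrm{Y-z}^{-q}$ is therefore bounded uniformly in $z$.

Weak convergence and uniform integrability show that $\Gamma(\cdot)$ is continuous at $x$ in operator norm, and $S(\cdot)$ in trace norm. They also show that \eqref{eq:gamma} passes to the limit: $\Gamma(x)\ge c/\sigma(x)$ with a universal $c$. Since $\trace S(x)=1$, this and Theorem~\ref{thm:main} prove \eqref{eq:amse}.

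We have $\nrm{u(y+z)-u(y)-Du(y)z}\le C\min(s,s^2)\le Cs^q$, where $s=\nrm z/\nrm y$. Hence, for $x'$ near $x$ and all $z\in H$,
\begin{equation}\label{eq:lin}
\nrm{\Phi(x',m(x')+z)-\Gamma(x')z}\le C\nrm z^q .
\end{equation}

Let $\Theta_n=\big(Z_n-m(x),\,h_n(B_n-m'(x))\big)\in H^2$ and $D_n=\mathrm{diag}(1,h_{n+1}/h_n)$. The algorithm reads
\begin{equation}\label{eq:theta}
D_n^{-1}\Theta_{n+1}=\Theta_n-\gamma_nR_n(\Theta_n)+\gamma_n\xi_{n+1}.
\end{equation}
Here $(\xi_n)$ is a sequence of martingale differences with $\E[\nrm{\xi_{n+1}}^2|\Fn]\le C/h_n$, and, with $x_t=x+h_nt$,
\[
R_n(z_1,z_2)=\int\binom1tK(t)\,p(x_t)\,\Phi\big(x_t,\,m(x)+h_nt\,m'(x)+z_1+tz_2\big)\,dt .
\]
The maps $R_n$ are uniformly bounded, and they are monotone, being gradients of convex functions. Since $x$ is regular, $m$ has a second order Taylor expansion at $x$. With \eqref{eq:lin} and the symmetry of $K$, this gives
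\begin{equation}\label{eq:Rn}
R_n(\Theta)=\CH_n\big(\Theta-h_n^2\Theta^*\big)+o(h_n^2)+O(\nrm\Theta^q),\qquad\Theta^*=\big(k_2m''(x)/2,\,0\big),
\end{equation}
where
\[
\CH_n=\int\begin{pmatrix}1&t\\t&t^2\end{pmatrix}K(t)\,p(x_t)\,\Gamma(x_t)\,dt\longrightarrow\CH=p(x)\,\mathrm{diag}\big(\Gamma(x),k_2\Gamma(x)\big).
\]
Taking $x_t$ as the variable of integration and using that $K$ is Lipschitz, we also get $\nrm{\CH_{n+1}-\CH_n}=O(1/n)$.

\paragraph{Step 2 --- An a priori bound.}
By \eqref{eq:Rn}, $\scal{R_n(\Theta),\Theta}\ge c\nrm\Theta^2-Ch_n^4$ on a fixed ball around $0$. Monotonicity along rays extends this to $\scal{R_n(\Theta),\Theta}\ge c\min(\nrm\Theta^2,1)-Ch_n^4$ on $H^2$. Since $\nrm{D_n}\le1$ and $h_n^4\le C\gamma_n/h_n$,
\[
\E\big[\nrm{\Theta_{n+1}}^2\,\big|\,\Fn\big]\le\nrm{\Theta_n}^2-c\gamma_n\min(\nrm{\Theta_n}^2,1)+C\gamma_n^2/h_n .
\]
We have $\sum\gamma_n^2/h_n<\infty$ and $\sum\gamma_n=\infty$, so the Robbins--Siegmund lemma (\cite{Duf97}, Theorem 1.3.12) gives $\Theta_n\to0$ almost surely.

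Let $\Omega_{N,n}$ be the event that $\nrm{\Theta_k}\le1$ for $N\le k\le n$. The events $\Omega_N=\bigcap_n\Omega_{N,n}$ increase to an event of probability one, so it is enough to bound remainders on $\Omega_N$ for a fixed large $N$. The numbers $a_n=\E[\nrm{\Theta_n}^2\ind{\Omega_{N,n}}]$ satisfy $a_{n+1}\le(1-c\gamma_n)a_n+C\gamma_n^2/h_n$. As $\gamma<1$, an induction gives
\begin{equation}\label{eq:apriori}
a_n\le C_N\,n^{-(\gamma-1/5)} .
\end{equation}

\paragraph{Step 3 --- Averaging.}
Put $M_k=\gamma_k^{-1}\CH_k^{-1}$. By \eqref{eq:theta} and \eqref{eq:Rn},
\[
\Theta_k=h_k^2\Theta^*+\CH_k^{-1}\xi_{k+1}+M_k\big(\Theta_k-D_k^{-1}\Theta_{k+1}\big)+o(h_k^2)+O(\nrm{\Theta_k}^q).
\]
We sum over $N\le k\le n$ and multiply by $n^{-3/5}$. The first term converges to $(\mathsf b,0)$. The last two are negligible, by \eqref{eq:apriori} and the choice of $q$. For the third one, note that $\nrm{M_k-M_{k-1}D_{k-1}^{-1}}=O(k^{\gamma-1})$. Summation by parts and \eqref{eq:apriori} bound the sum in $L^1(\Omega_N)$ by $C_Nn^{\gamma/2+1/10}$, which is $o(n^{3/5})$.

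To treat the martingale term, consider the independent centered variables
\[
\xi^0_{k+1}=\frac1{h_k}K(t_{k+1})\binom1{t_{k+1}}u\big(Y_{k+1}-m(X_{k+1})\big).
\]
Since $\nrm{u(y+z)-u(y)}^2\le4\nrm z/\nrm y$, we have $\E[\nrm{\xi_{k+1}-\xi_{k+1}^0}^2|\mathcal F_k]\le Ch_k^{-1}(\nrm{\Theta_k}+h_k^2)$. Moreover $\sum_{k\le n}h_k^{-1}\sim5n^{6/5}/(6c_h)$. Hence the martingale $\sum_k\ind{\Omega_{N,k}}(\CH_k^{-1}\xi_{k+1}-\CH^{-1}\xi_{k+1}^0)$ has second moment $o(n^{6/5})$.

We are left with the first component of $n^{-3/5}\sum_k\CH^{-1}\xi_{k+1}^0$. Its summands are independent, centered and bounded by $Cn^{-2/5}$. By Step 1, its covariance converges to $\mathsf V$ in trace norm, which implies tightness. Lindeberg's theorem, applied to linear functionals, identifies the limit as $\mathcal N(0,\mathsf V)$. \qed

\subsection{Proofs of Propositions \ref{prop:converse} and \ref{prop:lower}}

Let $W$ have density $e^{-\nrm w}/(2\pi)$ on $\R^2$, so that $\E\nrm W^2=6$ and $\E\nrm W^{-1}=1$. Let $X$ have density $p$ and be independent of $W$. For a curve $a$ with $\nrm{a''}\le\varphi''$, the function
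\[
\varphi(x)+\nrm{y-a(x)}=\sup_{\nrm v\le1}\big(\varphi(x)-\scal{v,a(x)}+\scal{v,y}\big)
\]
is a supremum of convex functions. Hence $X$ and $Y=s(a(X)+W)/\sqrt6$ satisfy \assm{1} and \assm{2}, with $\sigma\equiv s$ and, by symmetry, $m=sa/\sqrt6$. After rescaling $a$, this is Proposition~\ref{prop:converse}.

\medskip

For Proposition~\ref{prop:lower} we use the two-point method (\cite{Tsy09}, Chapter 2). Let $h=(np(x)\varphi''(x)^2)^{-1/5}$. Let $\nu_h$ be the restriction to $[-1,1]$ of the image of the measure $\varphi''/(h\varphi''(x))$ under $x'\mapsto(x'-x)/h$. Since $\varphi'$ is differentiable at $x$, $\nu_h$ converges weakly to Lebesgue measure on $[-1,1]$. The monic quadratic polynomial $g_h$ orthogonal to affine functions in $L^2(\nu_h)$ thus tends to $t^2-1/3$, and $|g_h|\le1$ on $[-1,1]$ for large $n$. Define
\[
a(x+ht)=h^2\varphi''(x)\int(t-t')_+\,g_h(t')\,\nu_h(dt').
\]
Then $|a''|\le\varphi''$, and $a$ vanishes outside $[x-h,x+h]$. Moreover $a(x+ht)/(h^2\varphi''(x))$ converges to $(1-t^2)^2/12$ uniformly on $[-1,1]$.

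Consider the two laws built above from the curves $0$ and $(a,0)$. Their medians at $x$ are at distance $(1+o(1))\,s\,r_n(x)/(12\sqrt6)$, which exceeds $s\,r_n(x)/30$ for large $n$. The inequality $\nrm{w-z}\le\nrm w-\scal{u(w),z}+\nrm z^2/(2\nrm w)$ shows that the Kullback--Leibler divergence between the laws of $W$ and $W+z$ is at most $\nrm z^2/2$. The divergence between the two samples of size $n$ is therefore at most
\[
\frac n2\int a^2p\le\frac{1+o(1)}{144}.
\]
By Pinsker's inequality, their total variation distance is less than $1/3$ for large $n$. Every test between them then errs with probability at least $1/3$ under one of the two laws, and the result follows. \qed

\end{document}
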